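# Sharp Dimension-Free Sparsity Bounds for the Smallest Enclosing Ball Problem with Random Radii

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact Newton-CG algorithm of Liu, Diao, Ye and Liu for the smallest enclosing ball (SEB) of $m$ balls in $\mathbb R^n$ saves time by ignoring the balls that are not nearly active. We ask how many balls remain when the centers are arbitrary and the radii carry independent log-concave noise. The answer is an explicit number $\kappa$ that does not depend on $n$. In expectation at most $\kappa+3$ balls touch the SEB, and at least $\kappa-3\sqrt\kappa$ do so when the centers form a regular simplex. For exponential noise of mean $\sigma$ and centers of norm at most $\rho$, we have $\kappa\le\rho/\sigma$ for all $m$ and $n$. We then bound the number of nearly active balls at all points of $\mathbb R^n$ simultaneously. As a result, the algorithm retains $O(1+\kappa)$ balls in expectation once its smoothing parameter is small. For $\kappa\ge1$, a subfamily of $O(\kappa)$ balls with exactly the same SEB can be found in $(m+n)\kappa^{O(1)}\ln m$ operations, given the norms of the centers.

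## 1 Introduction

Given $m\ge2$ balls with centers $c_i\in\mathbb R^n$ and radii $r_i$, the SEB problem is
$$
R=\min_{x\in\mathbb R^n}f(x),\qquad f(x)=\max_{1\le i\le m}f_i(x),\qquad f_i(x)=\|x-c_i\|+r_i .
$$
Let $x^*$ be its unique solution, and define
$$
I=\{i\mid f_i(x^*)=R\},\qquad N(x,t)=\#\{i\mid f_i(x)\ge f(x)-t\}.
$$
The balls in $I$ are called *tangent*, and $N(x,t)$ counts the balls that are nearly active at $x$.

Fast solvers depend on these counts being small. Zhou, Toh and Sun [2] smoothed $f$ by log-exponential aggregation. Liu, Diao, Ye and Liu [1] then obtained a large speedup by dropping the terms of small weight from the gradient and Hessian. They observe that few terms usually survive, but give no bound. Liang and Yang [3] likewise discard balls after a coarse solve, and report a slowdown on an instance where none can be discarded. There is no nontrivial worst-case bound: for $c_i=e_i$ and equal radii, every ball is tangent.

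Known sparsity results do not cover large dimensions. Some $n+1$ balls determine the SEB [4], which says nothing when $n\ge m$. Core-sets have dimension-free size [5], but they determine only an approximate solution and do not bound $N$. Henze [6] showed that large spherically symmetric samples in fixed dimension have $n+1$ support points in the Gumbel and Weibull regimes. Sparsity theorems for quadratic programs over the simplex [7] take the whole matrix to be random. The smoothed bounds for Frank–Wolfe methods in [8] depend on the dimension.

Our aim is to determine how large $|I|$ and $N(x,t)$ can be when only the radii are perturbed, in the spirit of smoothed analysis [9]. We assume throughout that
$$
\|c_i\|\le\rho,\qquad r_i=\bar r_i+\xi_i ,
$$
where $\rho>0$, the $c_i$ and $\bar r_i$ are arbitrary, and the $\xi_i$ are independent copies of a variable $\xi$ with a log-concave density $p$. Negative radii are harmless, because adding a constant to all radii changes neither $x^*$ nor $N$. Define $\theta,\kappa,\sigma$ by
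$$
m\,\mathbb E(\xi-\theta)_+=\rho,\qquad \kappa=m\,\mathbb P(\xi>\theta),\qquad \sigma=\rho/\kappa. \tag{1}
$$

| Noise | $\kappa$ |
|---|---|
| exponential with mean $a$ | $\min\{m,\rho/a\}$ |
| Gaussian with variance $a^2$ | $(1+o(1))(\rho/a)\sqrt{2\ln m}$ as $m\to\infty$ |
| uniform on $[0,a]$ | $\min\{m,\sqrt{2m\rho/a}\}$ |

We prove three results.

1. We have $\mathbb E|I|\le\kappa+3$. For every log-concave law and every $t$, the regular simplex maximizes $\mathbb EN(x^*,t)$ up to a factor $1+O(\kappa^{-1/2})$ as $\kappa\to\infty$ (Theorems 3.2 and 3.3).
2. There is one random variable $Y$, of mean $O(1+\kappa)$, such that $N(x,t)\le e^{t/\sigma}(Y+C\|x-x^*\|^2/\sigma^2)$ for all $x$ and $t\ge0$ (Theorem 4.4). Uniformity in $x$ is needed because iterates depend on the noise. No logarithm of $m$ or $n$ is lost.
3. This bounds the retained sets of [1] (Theorem 5.1). Moreover, the perturbed problem can be solved to accuracy $\varepsilon$ in $(m+n)\kappa^{O(1)}\ln m+\kappa^{O(1)}\ln(\rho/\varepsilon)$ operations, given the norms of the centers (Theorem 5.2). The sublinear and nearly linear algorithms for points in [10, 11] need no noise, but their cost is polynomial in $1/\varepsilon$.

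To our knowledge, these are the first dimension-free bounds on the exact support of the SEB for arbitrary centers.

Several tools are borrowed. Abernethy, Lee and Tewari [12] used the hazard rate to bound the Hessian diagonal of a perturbed maximum. Leave-one-out sensitivity of multipliers appears in Vapnik and Chapelle [13]. Section 4 uses the PAC-Bayes argument for margins [14], a power series embedding in the manner of Schoenberg [15], and the Poincaré inequality for the exponential law [16].

Section 2 recalls the algorithm of [1] and some elementary facts. Section 3 counts balls at the solution, and Section 4 counts them everywhere. Section 5 gives the computational consequences, and Section 6 concludes.

## 2 Review of the Truncated Aggregation Function and Basic Facts

For $\mu\in(0,1]$, let $f_i(x;\mu)=\sqrt{\|x-c_i\|^2+\mu^2}+r_i$ and
$$
f(x;\mu)=\mu\ln\sum_{i=1}^m e^{f_i(x;\mu)/\mu},\qquad \lambda_i(x;\mu)=e^{(f_i(x;\mu)-f(x;\mu))/\mu}.
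$$
Given $\epsilon_3(\mu)\in(0,1]$, the *retained set* is
$$
S(x;\mu)=\{i\mid \lambda_i(x;\mu)\ge\mu\epsilon_3(\mu)/(10m)\}.
$$
The truncated gradient $\nabla\tilde f(x;\mu)$ is the average of the vectors $\nabla f_i(x;\mu)$, $i\in S(x;\mu)$, with weights proportional to $\lambda_i(x;\mu)$.

**Lemma 2.1** ([1, Lemma 2.1 and Theorem 3.1]). *The function $f(x;\mu)$ is convex and differentiable in $x$ and increasing in $\mu$. Moreover,*
$$
f(x)<f(x;\mu)\le f(x)+\mu\ln(em),\qquad \|\nabla f(x;\mu)-\nabla\tilde f(x;\mu)\|\le\mu\epsilon_3(\mu)/5 .
$$

Algorithm 2 of [1] runs in stages with parameters $\mu_0>\mu_1>\cdots$. Stage $k$ starts from the last iterate of stage $k-1$, decreases $f(\cdot;\mu_k)$ at every step, and stops when $\|\nabla\tilde f(x;\mu_k)\|\le\epsilon_2(\mu_k)$. Each Hessian-vector product costs $O(n|S(x;\mu_k)|)$. We use nothing else about the algorithm.

Let $(x_{-i},R_{-i})$ solve the problem without ball $i$, and put $\tau_i=R_{-i}-\|x_{-i}-c_i\|$. This number does not depend on $r_i$.

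**Lemma 2.2.**

*(i) The point $x^*$ lies in $\operatorname{conv}\{c_i\mid i\in I\}$. If $f(x)\le R+\delta$, then $\|x-x^*\|^2\le4\rho\delta+\delta^2$. In particular, $x^*$ is continuous in $r$.*

*(ii) Every subfamily containing $I$ has the same SEB.*

*(iii) For every $i$, we have $R-f_i(x^*)=(\tau_i-r_i)_+$.*

*Proof.* (i) If $x^*$ were outside the hull, a small step towards its projection onto the hull would decrease $f$. Hence, given $x$, some $i\in I$ has $\langle x-x^*,c_i-x^*\rangle\le0$. With $g=\|x^*-c_i\|\le2\rho$ we get
$$
\|x-x^*\|^2+g^2\le\|x-c_i\|^2\le(g+\delta)^2 .
$$

(ii) The reduced objective is convex and agrees with $f$ near $x^*$.

(iii) If $r_i\le\tau_i$, adding ball $i$ does not change the solution. If $r_i>\tau_i$, it does, so $i\in I$ by (ii). ∎

Write $Q(s)=\mathbb P(\xi>s)$ and $T(s)=\mathbb E(\xi-s)_+=\int_s^\infty Q$, so that $\sigma=T(\theta)/Q(\theta)$. Let $h=p/Q$ be the hazard rate, and set
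$$
\kappa(t)=mQ(\theta-t),\qquad t\ge0 .
$$
Marginals of log-concave functions are log-concave [17]. Hence $Q$ and $T$ are log-concave, and both $h$ and $Q/T$ are nondecreasing where $Q>0$.

**Lemma 2.3.**

*(i) We have $T\le\sigma Q$ on $[\theta,\infty)$.*

*(ii) Suppose $\kappa<m$. On $(-\infty,\theta]$ we have $h\le1/\sigma$, and the functions $Q(s)e^{s/\sigma}$ and $p(s)e^{s/\sigma}$ are nondecreasing. In particular, $\kappa(t)\le e^{t/\sigma}\kappa$.*

*Proof.* Part (i) is the monotonicity of $Q/T$. In (ii), $\theta$ is interior to the support of $p$, and
$$
T(\theta)\le\int_\theta^\infty \frac{p(s)}{h(\theta)}\,ds=\frac{Q(\theta)}{h(\theta)}.
$$
Thus $h\le1/\sigma$ on $(-\infty,\theta]$. Since $(\ln Q)'=-h$, the function $Qe^{s/\sigma}$ is nondecreasing there, and so is its product with $h$. ∎

The upper bounds of Sections 3 and 4 are trivial when $\kappa=m$, so their proofs assume $\kappa<m$.

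## 3 The Number of Nearly Tangent Balls

The idea is that a tangent ball makes $R$ curved as a function of its radius. The slopes of $R$ sum to one, which limits the average curvature.

### 3.1 A sensitivity inequality

The function $R(r)$ is convex and nondecreasing, and $R(r+t\mathbf 1)=R(r)+t$. Both $R$ and $x^*$ are semialgebraic in $r$. Semialgebraic maps are $C^2$ outside a closed null set, and semialgebraic sets have null boundary [18]. So there is an open set $\Omega\subset\mathbb R^m$ of full measure on which $R$ and $x^*$ are $C^2$, and on which $I$ and $\{i\mid x^*=c_i\}$ are locally constant. On $\Omega$, write $\partial_i=\partial/\partial r_i$ and
$$
\nu_i=\partial_iR,\qquad D_i=\partial_i\nu_i,\qquad y_i=\partial_ix^* .
$$
Then $\nu$ is a probability vector and $D_i\ge0$.

**Lemma 3.1.** *On $\Omega$ there are measurable functions $b_i$ with values in $[0,1]$ such that*
$$
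b_i\le\rho D_i,\qquad |I|\le3+\sum_{i=1}^mb_i. \tag{2}
$$
*Moreover, every index set $J$ satisfies*
$$
\sum_{i\in J}\|y_i\|^2\le2+\rho\sum_{i\in J}D_i. \tag{3}
$$

*Proof.* For $i\notin I$, Lemma 2.2(ii) gives $\nu_i=0$ and $y_i=0$, and we take $b_i=0$.

Suppose first that $x^*=c_j$ for some $j\in I$. Then locally $R=r_j$, and all $y_i$ vanish. Another tangent ball $i$ would satisfy $r_i+\|c_i-c_j\|=r_j$ on an open set, which is impossible. So $|I|=1$, and we take $b_j=0$.

Otherwise, put $g_j=\|x^*-c_j\|>0$ and $u_j=(x^*-c_j)/g_j$ for $j\in I$. In the rest of the proof all indices range over $I$. Differentiating $g_j+r_j=R$ gives
$$
\langle u_j,y_i\rangle=\nu_i-\delta_{ij}. \tag{4}
$$
By optimality, $\sum_j\nu_j'u_j=0$ for some probability vector $\nu'$. Averaging (4) with the weights $\nu'_j$ shows that $\nu'=\nu$. Hence, throughout a neighborhood of $r$,
$$
\sum_j\nu_ju_j=0. \tag{5}
$$
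The $u_j$ are unit vectors, so (5) implies $\nu_i\le1/2$.

Differentiate (5) in $r_i$ and take the inner product with $y_i$. By (4), $\sum_j(\partial_i\nu_j)\langle u_j,y_i\rangle=-D_i$. Therefore
$$
D_i=\sum_j\frac{\nu_j}{g_j}\Big(\|y_i\|^2-(\nu_i-\delta_{ij})^2\Big)
=\Lambda\Big(\|y_i\|^2-\nu_i^2-\omega_i(1-2\nu_i)\Big),
$$
where $\Lambda=\sum_j\nu_j/g_j$ and $\omega_i=\nu_i/(\Lambda g_i)$. Note that $\omega$ is a probability vector. By (5),
$$
\sum_j\nu_jg_j=\sum_j\nu_j\langle u_j,x^*-c_j\rangle=-\sum_j\nu_j\langle u_j,c_j\rangle\le\rho ,
$$
so $\Lambda\ge1/\rho$ by Jensen's inequality. As $D_i\ge0$, we obtain
$$
\rho D_i\ge\|y_i\|^2-\nu_i^2-\omega_i(1-2\nu_i). \tag{6}
$$
In particular $\|y_i\|^2\le\rho D_i+\nu_i+\omega_i$, which gives (3).

Finally, (4) gives $\|y_i\|\ge1-\nu_i$. So the right side of (6) is at least
$$
b_i:=(1-2\nu_i)(1-\omega_i)\in[0,1].
$$
Summing $b_i\ge1-2\nu_i-\omega_i$ over $I$ proves (2). ∎

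### 3.2 The upper bound

**Theorem 3.2.** *For all centers and base radii, in every dimension, and for all $t\ge0$,*
$$
\mathbb E|I|\le\kappa+3,\qquad \mathbb EN(x^*,t)\le\Big(1+\frac3\kappa\Big)\kappa(t)\le e^{t/\sigma}(\kappa+3).
$$

*Proof.* Fix all the noise except $\xi_i$, and regard $\nu_i$ and $D_i$ as functions of $\xi_i$. Almost every such line lies in $\Omega$ up to a null set. Since $\nu_i$ is nonnegative and nondecreasing, $\int_{-\infty}^{\xi_i}D_i(s)\,ds\le\nu_i(\xi_i)$. Taking expectations gives $\mathbb E\int D_i(s)Q(s)\,ds\le\mathbb E\nu_i$. Summing over $i$, we get
$$
\mathbb E\sum_{i=1}^m\frac{D_i}{h(\xi_i)}\le1. \tag{7}
$$

Since $h$ is nondecreasing and $0\le b_i\le1$,
$$
b_i\le\frac{h(\theta)}{h(\xi_i)}\,b_i+\mathbf 1\{\xi_i>\theta\}\Big(1-\frac{h(\theta)}{h(\xi_i)}\Big).
$$
By (2), (7) and (1),
$$
\mathbb E|I|-3\le h(\theta)\rho+m\big(Q(\theta)-h(\theta)T(\theta)\big)=\kappa .
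$$

Now let $L=p(\theta-t)/p(\theta)$. By log-concavity, $p(s-t)-Lp(s)$ is nonpositive for $s\le\theta$ and nonnegative for $s\ge\theta$. Hence its tail integral $Q(s-t)-LQ(s)$ is largest at $s=\theta$, and is nonnegative there. In particular $L\le\kappa(t)/\kappa$. Lemma 2.2(iii) gives
$$
\mathbb EN(x^*,t)=\sum_{i=1}^m\mathbb E\,Q(\tau_i-\bar r_i-t). \tag{8}
$$
Subtracting $L$ times the same identity at $t=0$ yields
$$
\mathbb EN(x^*,t)-L\,\mathbb E|I|\le\kappa(t)-L\kappa .
$$
Thus $\mathbb EN(x^*,t)\le\kappa(t)+3L\le(1+3/\kappa)\kappa(t)$. The last inequality of the theorem is Lemma 2.3(ii). ∎

### 3.3 The regular simplex

The *simplex instance* has $n=m$, $c_i=\rho e_i$ and $\bar r_i=0$.

**Theorem 3.3.** *For the simplex instance and all $t\ge0$,*
$$
\mathbb EN(x^*,t)\ge\Big(1-\frac3{\sqrt\kappa}\Big)\kappa(t).
$$

*Proof.* Consider the SEB of any nonempty subfamily, and let $R'$ be its radius. By Lemma 2.2(i), its center is $\rho w$, where $w$ is a probability vector supported on the tangent balls. Put $q=\|w\|^2$ and $\tau=R'-\rho\sqrt{1+q}$. Whenever $w_j>0$, tangency gives
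$$
\xi_j-\tau=\rho\,w_j\psi(w_j),\qquad \psi(v)=\frac2{\sqrt{1+q}+\sqrt{1+q-2v}}. \tag{9}
$$
The function $\psi$ is convex, being the reciprocal of a positive concave function. Hence $\sum_jw_j\psi(w_j)\ge\psi(q)\ge1$.

Apply this to the family without ball 1. Then $w_1=0$, so $\tau=\tau_1$. With $X(s)=\sum_{j=1}^m(\xi_j-s)_+$, we conclude that $X(\tau_1)\ge\rho$.

For $\delta\in(0,1)$, choose $s_\delta>\theta$ with $T(s_\delta)=(1-\delta)T(\theta)$. Then $\mathbb EX(s_\delta)=(1-\delta)\rho$, and Lemma 2.3(i) gives
$$
\operatorname{Var}X(s_\delta)\le m\,\mathbb E(\xi-\theta)_+^2=2m\int_\theta^\infty T\le2\sigma\rho .
$$
By Chebyshev's inequality,
$$
\mathbb P(\tau_1>s_\delta)\le\mathbb P(X(s_\delta)\ge\rho)\le\frac2{\kappa\delta^2}.
$$
Consequently,
$$
\mathbb E\min\Big\{1,\frac{T(\tau_1)}{T(\theta)}\Big\}\ge1-\int_0^1\min\Big\{1,\frac2{\kappa\delta^2}\Big\}d\delta\ge1-\frac3{\sqrt\kappa}.
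$$

For $s\ge\theta$, log-concavity of $Q$ and Lemma 2.3(i) give
$$
\frac{Q(s-t)}{Q(\theta-t)}\ge\frac{Q(s)}{Q(\theta)}\ge\frac{T(s)}{T(\theta)} .
$$
For $s\le\theta$, the left side is at least 1. By (8) and symmetry, $\mathbb EN(x^*,t)=m\,\mathbb EQ(\tau_1-t)$, and the theorem follows. ∎

## 4 Uniform Sparsity Analysis

We now bound $N(x,t)$ at all points at once. The three lemmas below localize $x^*$, linearize the distances, and control a smoothed count. In the lemmas and in the proof of Theorem 4.4, lengths are scaled so that $\sigma=1$, and hence $\rho=\kappa$. The letter $C$ denotes absolute constants.

Let $J=\{i\mid\xi_i\le\theta\}$. Take independent variables $U_i$, uniform on $(0,1)$ and independent of the noise. Let $\mathcal G$ be the $\sigma$-field generated by $J$, the values $\xi_i$ for $i\notin J$, and the values $H_i=U_i\,p(\xi_i)e^{\xi_i}$ for $i\in J$. Define
$$
x_0=\mathbb E[x^*\mid\mathcal G],\qquad s_0=\mathbb E[f(x_0)\mid\mathcal G],\qquad W=|f(x_0)-s_0| .
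$$

**Lemma 4.1.** *Given $\mathcal G$, the variables $\xi_i$, $i\in J$, are independent. Each has a density $q_i$ proportional to $e^{-s}$ on some interval $[\alpha_i,\theta]$. Moreover, $\mathbb E\|x^*-x_0\|^2\le4(\kappa+2)$ and $\mathbb EW\le2$.*

*Proof.* On $\{\xi_i\le\theta\}$, the pair $(\xi_i,H_i)$ has density $e^{-s}\mathbf 1\{0<v\le p(s)e^s\}$ at $(s,v)$. The function $p(s)e^s$ is nondecreasing on $(-\infty,\theta]$ and tends to zero at $-\infty$. This proves the first claim.

If $g$ is absolutely continuous and $g(\alpha_i)=0$, integration by parts gives $\int g^2q_i\le2\int gg'q_i$. Hence $\int g^2q_i\le4\int g'^2q_i$. Combining this with the Efron–Stein inequality gives
$$
\operatorname{Var}(G\mid\mathcal G)\le4\,\mathbb E\Big[\sum_{i\in J}(\partial_iG)^2\Bigm|\mathcal G\Big] \tag{10}
$$
for every bounded function $G$ of $(\xi_i)_{i\in J}$ that is absolutely continuous in each variable.

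Each coordinate of $x^*$ qualifies. Indeed, on a segment it is continuous and semialgebraic, hence piecewise monotone and $C^1$. Since $h(\xi_i)\le1$ for $i\in J$, inequalities (10), (3) and (7) give $\mathbb E\|x^*-x_0\|^2\le4(2+\rho)$.

For $G=f(x_0)$, with $x_0$ fixed by the conditioning, the sum in (10) is at most 1 almost everywhere. Thus $\mathbb EW^2\le4$. ∎

**Lemma 4.2.** *Fix $x_0$ and $d\ge0$. There are numbers $a_i$, vectors $v_i$ of norm at most 1 in a Hilbert space, and a map $\varphi$ into that space such that*
$$
\|x-c_i\|=a_i+\langle v_i,\varphi(x)\rangle,\qquad\|\varphi(x)\|=2d,\qquad\text{whenever }\|x-x_0\|=d .
$$

*Proof.* The case $d=0$ is trivial. Otherwise write $x-x_0=dz$ and $c_i-x_0=g_iz_i$, with unit vectors $z,z_i$ and $g_i\ge0$. Set $a_i=\sqrt{d^2+g_i^2}$ and $\beta_i=2dg_i/a_i^2\in[0,1]$. Then
$$
\|x-c_i\|=a_i\sqrt{1-\beta_i\langle z,z_i\rangle}.
$$
On $[-1,1]$ we have $\sqrt{1-u}=1-\sum_{l\ge1}\pi_lu^l$, where $\pi_l>0$ and $\sum_l\pi_l=1$. The required identity therefore holds with
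$$
\varphi(x)=2d\bigoplus_{l\ge1}\sqrt{\pi_l}\,z^{\otimes l},\qquad v_i=-\frac{a_i}{2d}\bigoplus_{l\ge1}\sqrt{\pi_l}\,\beta_i^l\,z_i^{\otimes l}.
$$
Finally, $\|v_i\|\le a_i\beta_i/(2d)=g_i/a_i\le1$. ∎

The next lemma is a standard PAC-Bayes estimate (compare [14]).

**Lemma 4.3.** *Take finitely many independent variables $\xi_i$, vectors $v_i$ of norm at most 1 in a Hilbert space, and measurable functions $\chi_i:\mathbb R^2\to\{0,1\}$. With $\gamma$ a standard normal variable, put*
$$
X(\zeta)=\sum_i\mathbb E_\gamma\,\chi_i(\langle v_i,\zeta\rangle+\gamma,\ \xi_i).
$$
*There is a random variable $V$ with $\mathbb Ee^V\le2$ such that, for all $\zeta$,*
$$
X(\zeta)\le2\,\mathbb EX(\zeta)+\tfrac12\|\zeta\|^2+V,\qquad \mathbb EX(\zeta)\le2\big(X(\zeta)+\tfrac12\|\zeta\|^2+V\big).
$$

*Proof.* By adding an orthogonal coordinate, we may assume that $\|v_i\|=1$. By projecting $\zeta$, we may work in the span of the $v_i$.

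For $g$ in this span, let $Z(g)=\sum_i\chi_i(\langle v_i,g\rangle,\xi_i)$, and put $F_1=Z-2\mathbb EZ$ and $F_2=\frac12\mathbb EZ-Z$. A sum of independent indicators satisfies $\mathbb Ee^{uZ}\le\exp((e^u-1)\mathbb EZ)$. Hence $\mathbb Ee^{F_a(g)}\le1$ for $a=1,2$.

Now let $g$ be a standard Gaussian vector, and set $V=\ln\mathbb E_g(e^{F_1(g)}+e^{F_2(g)})$. Then $\mathbb Ee^V\le2$. A Gaussian shift and Jensen's inequality give
$$
e^V\ge\mathbb E_g\exp\big(F_a(g+\zeta)-\langle g,\zeta\rangle-\tfrac12\|\zeta\|^2\big)\ge\exp\big(\mathbb E_gF_a(g+\zeta)-\tfrac12\|\zeta\|^2\big).
$$
Since $\mathbb E_gZ(g+\zeta)=X(\zeta)$, these are the two claims. ∎

**Theorem 4.4.** *There is a random variable $Y\ge0$ with $\mathbb EY\le C(1+\kappa)$ such that, almost surely,*
$$
N(x,t)\le e^{t/\sigma}\Big(Y+C\,\frac{\|x-x^*\|^2}{\sigma^2}\Big)\qquad\text{for all }x\in\mathbb R^n,\ t\ge0 .
$$

*Proof.* Let $\Phi$ be the standard normal distribution function. For integers $\ell\ge0$, define
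$$
A_\ell(x,s)=\sum_{i:\ \xi_i\le\theta-\ell}\Phi(f_i(x)-s),\qquad B_\ell=\#\{i\mid\xi_i>\theta-\ell\},
$$
and let $\bar A_\ell(x,s)=\mathbb E[A_\ell(x,s)\mid\mathcal G]$. As $s$ rises above $f(x)$, the count $A$ decays at a Gaussian rate, while its mean decays only exponentially. We show that both can happen only if the count is small.

*Step 1: balls with large noise.* The variable $B_\ell$ is binomial with mean $\kappa(\ell)\le e^\ell\kappa$. Hence $B=\sup_\ell e^{-\ell}B_\ell$ satisfies
$$
\mathbb EB\le\kappa+\sum_{\ell\ge0}e^{-\ell}\sqrt{e^\ell\kappa}\le\kappa+3\sqrt\kappa .
$$

*Step 2: comparison of two levels.* By Lemma 4.1, $q_i(u-\ell)\le e^\ell q_i(u)$ for $u\le\theta$. A change of variables gives
$$
\bar A_\ell(x,s-\ell)\le e^\ell\bar A_0(x,s). \tag{11}
$$
Condition on $\mathcal G$. For integers $d,\ell\ge0$ and $j\in\mathbb Z$, apply Lemma 4.3 to the indices $i\in J$, with the vectors of Lemma 4.2 and
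$$
\chi_i(y,\xi)=\mathbf 1\{a_i+\bar r_i+y+\xi\ge s_0+j,\ \ \xi\le\theta-\ell\}.
$$
Then $X(\varphi(x))=A_\ell(x,s_0+j)$ whenever $\|x-x_0\|=d$. Call the resulting variable $V_{d,j,\ell}$, and set
$$
V=\ln\Big(1+\sum_{d,j,\ell}e^{V_{d,j,\ell}-d-|j|-\ell}\Big).
$$
Then $V_{d,j,\ell}\le V+d+|j|+\ell$, and $\mathbb EV\le3$ by Jensen's inequality.

Let $\|x-x_0\|=d$ and $s=s_0+j$, and put $P=2d^2+d+|j|+V$. Apply the first inequality of Lemma 4.3, then (11), then the second inequality of Lemma 4.3. For every $\ell$, this gives
$$
A_\ell(x,s-\ell)\le2\bar A_\ell(x,s-\ell)+P+2\ell\le4e^\ell\big(A_0(x,s)+P\big)+P+2\ell. \tag{12}
$$

*Step 3: a level above the maximum.* Inequality (12) holds for all $j$ at once, so we may choose $j$ with $f(x)+4\le s<f(x)+5$. Since $f$ is 1-Lipschitz, $|j|\le W+d+5$.

For $y\le0$, comparing densities gives $\Phi(y-4)\le e^{-8}\Phi(y)$. All values $f_i(x)$ are at most $s-4$. Using (12) with $\ell=4$, we obtain
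$$
A_0(x,s)\le B_4+e^{-8}A_4(x,s-4)\le B_4+\tfrac12\big(A_0(x,s)+P+1\big).
$$
Thus $A_0(x,s)\le2B_4+P+1$. Substituting this into (12) gives, for every $\ell$,
$$
A_\ell(x,s-\ell)\le Ce^\ell(1+B+V+W+d^2). \tag{13}
$$

*Step 4: arbitrary points.* Given $x'\in\mathbb R^n$ and $t\ge0$, choose $x$ with $\|x-x'\|\le1$ and $\|x-x_0\|=d:=\lfloor\|x'-x_0\|\rfloor$. Take $s$ as in Step 3, and let $\ell=\lceil t\rceil+7$.

Every ball counted by $N(x',t)$ satisfies $f_i(x)\ge f(x)-t-2\ge s-\ell$. So it is either counted by $B_\ell$ or contributes at least $1/2$ to $A_\ell(x,s-\ell)$. By (13),
$$
N(x',t)\le Ce^t\big(1+B+V+W+\|x'-x_0\|^2\big).
$$
The theorem follows with $Y=C(1+B+V+W+\|x^*-x_0\|^2)$. The bound on $\mathbb EY$ comes from Steps 1 and 2 and Lemma 4.1. ∎

Theorem 3.3 shows that the order $\kappa$ is necessary. It also shows that the factor $e^{t/\sigma}$ is necessary, since $\kappa(t)=\min\{m,e^{t/\sigma}\kappa\}$ for exponential noise. The quadratic term is necessary as well.

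**Proposition 4.5.** *Take the simplex instance with exponential noise of mean $\sigma\ge\rho/m$. Let $j$ be an integer with $2\le j\le\min\{m,\kappa^2/16\}$. With probability at least $3/4$, some $x$ satisfies $N(x,0)\ge j$ and $\|x-x^*\|^2\le32j\sigma^2$.*

*Proof.* Scale so that $\rho=1$. Let $\xi_{(j)}$ be the $j$th largest noise value, and put $d_i=(\xi_i-\xi_{(j)})_+$. By memorylessness, $\mathbb E\|d\|^2=2(j-1)\sigma^2$. So with probability at least $3/4$ we have $\|d\|^2\le8j\sigma^2\le1/2$. Assume this event. If $|I|\ge j$, take $x=x^*$.

Otherwise put $x_i=sd_i-d_i^2/2$, with $s\in[1,\sqrt2]$. Then $0\le x_i\le\sqrt2d_i$, so $\|x\|\le1$. By the intermediate value theorem we can choose $s$ with $s^2=1+\|x\|^2$. This gives $\|x-e_i\|=s-d_i$, and hence $f_i(x)=s+\min\{\xi_i,\xi_{(j)}\}$. Thus $N(x,0)\ge j$.

One of the $j$ largest balls is not tangent, so the number $\tau$ in (9), taken for the full family, exceeds $\xi_{(j)}$. Since $\psi\ge1/\sqrt2$, equation (9) gives $0\le x_i^*\le\sqrt2d_i$. Therefore $\|x-x^*\|^2\le4\|d\|^2\le32j\sigma^2$. ∎

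## 5 Computational Consequences

### 5.1 The retained sets of the inexact Newton-CG algorithm

For the stages of Algorithm 2 of [1], define
$$
\gamma_k=\epsilon_2(\mu_k)+\frac{\mu_k\epsilon_3(\mu_k)}5,\qquad t_k=\mu_k\ln\frac{10em}{\mu_k\epsilon_3(\mu_k)},\qquad \delta_k=2\mu_{k-1}\ln(em)+8\rho\gamma_{k-1}^2 .
$$

**Theorem 5.1.** *Suppose that $\gamma_k\le1/4$ for all $k$. Almost surely, every iterate $x$ of every stage $k\ge1$ satisfies*
$$
|S(x;\mu_k)|\le e^{t_k/\sigma}\Big(Y+C\,\frac{4\rho\delta_k+\delta_k^2}{\sigma^2}\Big).
$$
*In particular, the largest retained set over all stages with $\max\{t_k,\delta_k\}\le\sigma$ has expected size $O(1+\kappa)$.*

*Proof.* We have $f_i(x;\mu)\le f_i(x)+\mu$ and $f(x;\mu)\ge f(x)$. The definition of $S$ therefore gives $|S(x;\mu_k)|\le N(x,t_k)$.

Let $z$ be the last iterate of stage $k-1$. Put $\gamma=\gamma_{k-1}$ and $\Delta=f(z;\mu_{k-1})-R$. By Lemma 2.1, $\|\nabla f(z;\mu_{k-1})\|\le\gamma$. Convexity and Lemma 2.2(i) give
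$$
\Delta\le\mu_{k-1}\ln(em)+\gamma\big(2\sqrt{\rho\Delta}+\Delta\big)\le\mu_{k-1}\ln(em)+4\rho\gamma^2+\Delta/2 .
$$
So $\Delta\le\delta_k$, and every iterate $x$ of stage $k$ satisfies
$$
f(x)\le f(x;\mu_k)\le f(z;\mu_k)\le f(z;\mu_{k-1})\le R+\delta_k .
$$
Now apply Lemma 2.2(i) and Theorem 4.4. The last assertion uses $\rho/\sigma=\kappa$. ∎

In those stages, a Hessian-vector product thus has expected cost $O(n(1+\kappa))$, compared with $O(mn)$ without truncation.

### 5.2 Exact reduction in sublinear time

Following [10], we assume unit-cost arithmetic and unit-cost access to the coordinates and norms of the centers. If the norms are not supplied, computing them adds $O(mn)$ operations.

**Theorem 5.2.** *Let $\kappa\ge1$, and let $\rho$ and $\sigma$ be known. A randomized algorithm using $O(\kappa^4n+\kappa^{12}m\ln m)$ operations returns, with probability at least $0.9$, a subfamily of $O(\kappa)$ balls with exactly the same SEB. For $\varepsilon\le\rho/2$, a further $O(\kappa^2n)+\kappa^{O(1)}\ln(\rho/\varepsilon)$ operations give a point $x$ with $f(x)\le R+\varepsilon$.*

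*Proof.* Put $\eta=\sigma^2/(240\rho)$ and $M=\lceil(\rho/\eta)^2\rceil=O(\kappa^4)$.

We first estimate all values $f_i(x)$ at a point with $0<\|x\|\le\rho$, using the sampling method of [10]. (At $x=0$ they are known.) Draw a coordinate $j$ with probability $x_j^2/\|x\|^2$. Then $\|x\|^2c_{ij}/x_j$ has mean $\langle x,c_i\rangle$ and second moment at most $\rho^4$.

A median of means over $O((\rho/\eta)^4\ln(mM))$ draws estimates all $m$ inner products within $\eta^2/2$, except with probability $1/(20(M+1))$. Because $|\sqrt{a_+}-\sqrt b|\le\sqrt{|a-b|}$ for $b\ge0$, this gives all $f_i(x)$ within $\eta$. The cost is $O(n+\kappa^8m\ln m)$. We use this procedure $M+1$ times with fresh draws, so all estimates are accurate with probability at least $0.95$.

Starting from $x_1=0$, make $M$ projected subgradient steps on $\{\|x\|\le\rho\}$ with step size $\rho/\sqrt M$. At $x_l$, use a subgradient $u_l$ of the function $f_i$ with the largest estimate. Then
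$$
f(x_l)-R\le2\eta+\langle u_l,x_l-x^*\rangle .
$$
Telescoping $\|x_l-x^*\|^2$ bounds the average of these inner products by $\rho/\sqrt M\le\eta$. So the average iterate $\hat x$ satisfies $f(\hat x)\le R+3\eta$. Lemma 2.2(i) then gives $\|\hat x-x^*\|^2\le15\rho\eta=\sigma^2/16$.

Let $\hat f_i$ be the estimates at $\hat x$, so that $|\hat f_i-f_i(x^*)|\le\sigma/2$. Return
$$
\hat I=\{i\mid\hat f_i\ge\max_j\hat f_j-\sigma\}.
$$
Then $I\subset\hat I$ and $|\hat I|\le N(x^*,2\sigma)$. By Lemma 2.2(ii), the SEB is unchanged. By Theorem 3.2 and Markov's inequality, $N(x^*,2\sigma)\le20e^2(\kappa+3)$ with probability at least $0.95$.

Finally, pass to an orthonormal basis of the span of the returned centers, at cost $O(\kappa^2n)$. It remains to minimize a 1-Lipschitz convex function over a ball of radius $\rho$ in dimension $O(\kappa)$. The ellipsoid method does this within the stated bound. ∎

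## 6 Conclusions

Noise in the radii alone produces the sparsity that the inexact Newton-CG algorithm exploits. Its extent is the number $\kappa$ in (1). No arrangement of centers in any dimension gives more than $\kappa+3$ tangent balls on average, and the regular simplex asymptotically attains this. A bound of the same order holds uniformly over all points with $f(x)\le R+\sigma$.

Theorem 5.1 bounds the cost of Hessian-vector products. It does not bound the number of Newton steps, and the line search of [1] still evaluates all $m$ terms. The exponents in Theorem 5.2 have not been optimized, and that algorithm is not proposed as a practical method.
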